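# How many local centres can a distribution have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Integrated Dual Local Depth of Fernandez-Piana and Svarc comes with a notion of local symmetry, intended to describe the several centres of a multimodal distribution. We show that in dimension four or more a continuous distribution has at most one point of local symmetry, while in dimension three or less it can have a whole ball of them. In infinite dimension a single locality level suffices: the depth takes its largest possible value, 1/2, at no more than one point. This stronger statement fails in dimension four. Neither uniqueness theorem assumes moments, smoothness or unimodality.

## 1 Introduction

A depth function ranks points by their centrality in a distribution, and it is expected to be largest at a centre of symmetry. Such a centre is essentially unique. Even for halfspace symmetry, the weakest of the usual notions, two centres occur only for distributions carried by a line (Zuo and Serfling [16]; see also Rousseeuw and Struyf [13]).

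Local depths were introduced to make room for several centres. Agostinelli and Romanazzi [1] use neighbourhoods of fixed size, and Paindaveine and Van Bever [12] use neighbourhoods of fixed probability $\beta$. Francisci et al. [6] relate local depth to modes and consider points around which the density is symmetric on a ball. A density can have any finite number of these. Wang et al. [15] build a clustering method on locally deepest points. For data in a Banach space, Fernandez-Piana and Svarc [5] average the univariate local depth over one-dimensional projections, following Cuevas and Fraiman [2], and obtain the Integrated Dual Local Depth (IDLD). They call $\theta$ a $\beta$-symmetry point if every projection is symmetric on a neighbourhood of probability $\beta$ of the projected point. They prove that the IDLD is maximal at every such point, and they illustrate the definition with a univariate density that has two.

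We ask whether that picture exists in the spaces for which the IDLD was designed. Can a distribution have two points of local symmetry, or two points of depth $1/2$? To our knowledge this has not been considered. The answer depends on the dimension.

| Dimension | Two local symmetry points | Two points of depth $1/2$ at one level |
|---|---|---|
| $1,2,3$ | possible | possible |
| $4$ | impossible | possible |
| finite, $\ge5$ | impossible | not settled here (see Theorem 4) |
| infinite | impossible | impossible |

The closest earlier results concern global symmetry. The uniqueness theorem in [16] corresponds to $\beta=1$. Makai, Martini and Ódor [11] proved that a convex body is centrally symmetric if it has maximal hyperplane sections in all directions through a common point. Our problem does not reduce to these, because local symmetry does not imply even halfspace symmetry, in any dimension. In infinite dimension we use a variant of Klartag's theorem [10] on nearly radial marginals, which rests on Tyler's normalization [14] and on the effect described by Diaconis and Freedman [3] and Dümbgen and Zerial [4]. The example in dimension four uses a positivity property familiar from the Busemann–Petty problem (Gardner, Koldobsky and Schlumprecht [7]).

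Section 2 fixes the definitions. Section 3 treats local symmetry points, and Section 4 treats a fixed locality level. Section 5 closes with some remarks. The proofs are collected in the Appendix.

## 2 Framework and Definitions

Throughout, $0<\beta<1$. Let $N$ be an atomless measure on $\mathbb R$ with $\beta\le N(\mathbb R)\le1$. A *window* at $t$ is a value $\lambda\in(0,\infty]$ with $N(t-\lambda,t+\lambda)=\beta$. The masses
$$U(t)=N(t,t+\lambda),\qquad V(t)=N(t-\lambda,t)$$
do not depend on the choice of window. We call
$$B^\beta(t,N)=\frac{U(t)-V(t)}{\beta}$$
the *imbalance* at $t$. Since $U+V=\beta$, the univariate local simplicial depth is $2UV/\beta^2=\frac12\big(1-(B^\beta)^2\big)$.

Let $\mathbb E\ne\{0\}$ be a real separable Banach space with dual $\mathbb E'$, and let $X$ be a random element of $\mathbb E$ with law $P$. As in [5], $X$ is *continuous* if the law $P_f$ of $f(X)$ is absolutely continuous for every $f\ne0$. Our uniqueness proofs use only that $P_f$ has no atoms. Put $B_f^\beta(x)=B^\beta(f(x),P_f)$. For a probability measure $Q$ on $\mathbb E'\setminus\{0\}$, the depth of [5] is
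$$IDLD^\beta(x,P)=\frac12-\frac12\int B_f^\beta(x)^2\,dQ(f).\tag{1}$$

We assume that $Q$ sees all directions: whenever $Q(A)=1$, every $f\in\mathbb E'$ is the pointwise limit of a sequence of multiples of elements of $A$. This holds for a non-degenerate Gaussian measure on a Hilbert space. It also holds for the uniform probability $du$ on the unit sphere, which is our choice in $\mathbb R^d$. By Lemma 1 in the Appendix, for continuous $X$,
$$IDLD^\beta(x,P)=\tfrac12\iff B_f^\beta(x)=0\ \text{ for every } f\neq0.\tag{2}$$
The local Tukey depth is $\frac12(1-|B^\beta|)$, so (2) holds for its integrated version too.

**Definition 1** ([5]). A point $\theta$ is a *$\beta$-symmetry point* of $X$ if $B_f^{\beta'}(\theta)=0$ for every $f\ne0$ and every $0<\beta'\le\beta$. It is a *local symmetry point* if this holds for some $\beta$.

## 3 Local Symmetry Points

The first result gives the dimension at which multiple centres disappear. Different points are allowed different locality levels.

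**Theorem 1.** *Let $X$ be a continuous random element of $\mathbb E$.*

*(a) If $4\le\dim\mathbb E\le\infty$, then $X$ has at most one local symmetry point.*

*(b) If $\dim\mathbb E=3$, the segment joining two distinct local symmetry points does not meet the support of $P$.*

The threshold comes from a property of spheres. A coordinate of a uniform point on $S^{d-1}$ has a density that decreases strictly on $(0,1)$ exactly when $d\ge4$. For $d=3$ the density is constant, by Archimedes' theorem, and this shows that the threshold is sharp.

**Proposition 1.** *For $d\le3$ and every $\beta$, there is a smooth compactly supported density on $\mathbb R^d$ for which every point of some open ball is a $\beta$-symmetry point.*

The next proposition shows that Theorem 1 covers distributions to which the classical uniqueness theorem does not apply. In finite dimension it reflects the well-known non-uniqueness in the interior Radon problem; see Hägg [8] for recent work on that problem.

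**Proposition 2.** *For every $\mathbb E$ and every $\beta$, there is a continuous random element that has $0$ as a $\beta$-symmetry point and satisfies $\mathbb P(f(X)>0)>1/2$ for some $f\in\mathbb E'$.*

## 4 Deepest Points at a Fixed Locality Level

By (2), Theorem 1 concerns points of depth $1/2$ at all small levels. Depth $1/2$ at one level is a much weaker condition. It gives one equation in each direction, on a window whose width depends on the direction, the point and the distribution.

### 4.1 Infinite-dimensional spaces

**Theorem 2.** *Let $\dim\mathbb E=\infty$, let $X$ be continuous, and fix $\beta$. For any $x\ne y$ there is $f\in\mathbb E'$ such that*
$$f(x)<f(y)\qquad\text{and}\qquad B_f^\beta(x)>B_f^\beta(y).\tag{3}$$
*In particular, $IDLD^\beta(\cdot,P)$ equals $1/2$ at no more than one point.*

Property P.2 of [5] says that a $\beta$-symmetry point maximizes the depth. For functional data, Theorem 2 shows that it is the only maximizer.

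**Remark 1.** Let $W$ be continuous and symmetric about $0$ in an infinite-dimensional space. Consider two clusters, $X=W\pm Lv$, where the sign is fair and independent of $W$, $v\neq0$ and $L>0$. At every locality level, and however large $L$ is, the unique deepest point is the midpoint $0$.

The cluster centres can come close. Suppose $\beta\le1/2$ and $Q\{f:f(v)=0\}=0$. For $f(v)\ne0$, the law of $f(X-Lv)$ converges vaguely to half the law of $f(W)$ as $L\to\infty$. By Lemma 1 and dominated convergence, the depth of $\pm Lv$ tends to $1/2$.

### 4.2 Finite-dimensional spaces

Theorem 2 does not hold under the hypothesis of Theorem 1(a).

**Theorem 3.** *Fix $d$ and let $\beta$ be sufficiently small.*

*(a) There is a smooth, positive, even density on $\mathbb R^d$ such that $B_u^\beta(y)>B^\beta_u(0)=0$ whenever $y$ lies in a certain neighbourhood of $0$ and $u\cdot y>0$. Thus (3) can fail in every finite dimension.*

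*(b) If $d=4$, there is a smooth, positive, even density for which $IDLD^\beta$ equals $1/2$ at three distinct points.*

These densities depend on $\beta$. For a fixed regular density and small levels, uniqueness returns on compact sets in a quantitative form.

**Theorem 4.** *Let $d\ge3$, and let $P$ have a positive density in the Schwartz class, for instance a finite mixture of non-degenerate Gaussians. For every compact $K\subset\mathbb R^d$ there are $c,\beta_0>0$ such that*
$$IDLD^\beta(x,P)+IDLD^\beta(y,P)\le1-c\,\beta^2|x-y|^2\qquad(x,y\in K,\ 0<\beta\le\beta_0).$$

## 5 Concluding Remarks

A neighbourhood in a projection is a slab, and slabs around two points coincide in the directions that do not separate them. Local symmetry of all projections therefore links distant parts of a distribution, and from dimension four onwards it allows only one centre. This does not prevent the IDLD from taking high values near clusters, as in Remark 1 and in the data analyses of [5]. It does mean that a theory of its multiple peaks cannot rest on $\beta$-symmetry.

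We have not decided whether Theorem 3(b) extends to $5\le d<\infty$. Only Step 2 of its proof needs $d=4$ in an essential way.

## 6 Appendix

### 6.1 Auxiliary results

**Lemma 1.** *Let $N_n$ be atomless probability measures converging vaguely to an atomless measure $N$ with $N(\mathbb R)\ge\beta$. Then $B^\beta(t,N_n)\to B^\beta(t,N)$.*

*Proof.* It suffices to treat a subsequence along which windows $\lambda_n$ for $N_n$ converge to some $\lambda\in[0,\infty]$. If $\lambda<\infty$, then $U_n\to N(t,t+\lambda)$ and $V_n\to N(t-\lambda,t)$, because $N$ is atomless. These limits add up to $\beta$, so $\lambda$ is a window for $N$.

If $\lambda=\infty$, then $\liminf U_n\ge N(t,\infty)$ and $\liminf V_n\ge N(-\infty,t)$. Since $U_n+V_n=\beta\le N(\mathbb R)$, both sequences converge to these bounds, and $\infty$ is a window for $N$. ∎

If $f_n\to f\ne0$ pointwise, then $f_n(X-x)\to f(X-x)$, so $B^\beta_{f_n}(x)\to B^\beta_f(x)$. Together with $B^\beta_{cf}=\operatorname{sgn}(c)B^\beta_f$, this proves (2).

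**Lemma 2.** *Let $Y$ be a random vector in $\mathbb R^d$ with $\mathbb P(u\cdot Y=0)=0$ for all $u\neq0$. Then $\sup_{|u|=1}\mathbb P(|u\cdot Y|\le\delta)\to0$ as $\delta\to0$.*

*Proof.* Otherwise there are unit vectors $u_n\to u$ and $\delta_n\to0$ for which the events $\{|u_n\cdot Y|\le\delta_n\}$ have probabilities bounded away from zero. Their upper limit has positive probability and is contained in $\{u\cdot Y=0\}$. ∎

For an integrable function $p$ on $\mathbb R^d$, let $p_u$ be the density of its image under $x\mapsto u\cdot x$. Let $p_H$ be the density of its orthogonal projection onto a subspace $H$. We use two classical facts (see Helgason [9]).

* **Radon's formula.** If $p$ is a Schwartz function and $\dim H=3$, the average of $p_u''(u\cdot z)$ over the unit vectors $u\in H$ is $-2\pi\,p_H(z_H)$, where $z_H$ is the projection of $z$.
* **Funk's theorem.** An even continuous function on $S^3$ is determined by its averages over the great spheres $S^3\cap\omega^\perp$.

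We write $\phi$ for the standard normal density.

### 6.2 Proofs of the results of Section 3

*Proof: Theorem 1.* Let $x\ne y$ be local symmetry points, and let $\beta$ be the smaller of their levels. In case (a), choose linearly independent $f_1,\dots,f_4$ with $f_1(x)\ne f_1(y)$. The vector $(f_i(X))_{i\le4}$ is continuous, and the images of $x$ and $y$ are distinct $\beta$-symmetry points of it. So we may assume that $\mathbb E=\mathbb R^d$, with $d=4$ in (a) and $d=3$ in (b).

By Lemma 2 there is $\delta>0$ such that $\mathbb P(|u\cdot(X-z)|\le\delta)<\beta$ for all unit $u$ and $z\in\{x,y\}$. Let $0<r\le\delta$. Under the law of $u\cdot(X-z)$, either $(-r,r)$ has mass zero, or $r$ is a window at $0$ for some level below $\beta$. In both cases $(-r,0)$ and $(0,r)$ have equal mass. This law is therefore symmetric on $(-\delta,\delta)$.

Take the odd $C^1$ function $\psi(t)=t(\delta^2-t^2)_+^2$. Then $E\,\psi(u\cdot(z-X))=0$ for $z=x$ and for $z=y$. With $z_s=x+s(y-x)$, subtraction gives
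$$u\cdot(y-x)\int_0^1E\,\psi'\big(u\cdot(z_s-X)\big)\,ds=0.$$
The first factor is nonzero for almost every $u$. Dividing by it and averaging over the sphere,
$$\int_0^1E\,k(|z_s-X|)\,ds=0,\qquad\text{where } k(r)=\int\psi'(ru_1)\,du.\tag{4}$$

For $d=4$, the coordinate $u_1$ has density $\frac2\pi\sqrt{1-t^2}$. We have $k(0)=\delta^4>0$, and for $r>0$ integration by parts gives
$$k(r)=\frac{2}{\pi r}\int_{-1}^1\frac{t\,\psi(rt)}{\sqrt{1-t^2}}\,dt>0.$$
This contradicts (4) and proves (a).

For $d=3$, the coordinate $u_1$ is uniform on $[-1,1]$, so $k(r)=(\delta^2-r^2)_+^2$. The function $s\mapsto E\,k(|z_s-X|)$ is continuous and nonnegative, so by (4) it vanishes identically. Hence $\mathbb P(|X-z_s|<\delta)=0$ for all $s\in[0,1]$, which proves (b). ∎

*Proof: Proposition 1.* Choose $\varepsilon>0$ with $\beta(1+\varepsilon)<1$. Let $\Theta$ be uniform on $S^2$, and let $R$ be independent of it, with a smooth density supported in $[1,1+\varepsilon]$. Put $X=R\Theta$.

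Given $R$, each projection $u\cdot X$ with $|u|=1$ is uniform on $[-R,R]$. So its density is constant on $(-1,1)$, with value at least $1/(2(1+\varepsilon))$. If $|x|<1-\beta(1+\varepsilon)$, the window around $u\cdot x$ at any level $\beta'\le\beta$ stays inside $(-1,1)$, and the imbalance is zero. For $d=1,2$, take the first $d$ coordinates of $X$. ∎

*Proof: Proposition 2.* Choose $v_1,v_2,\dots$ with dense linear span and $\|v_k\|=2^{-k}$. For $f\ne0$ put $m=m(f)=\max_k|f(v_k)|>0$. Let $Z_k$ be independent, with density proportional to $(\sin(z/4)/z)^4$. They are symmetric and integrable, and their characteristic function vanishes outside $(-1,1)$. Set
$$S=v_1+\sum_kZ_kv_k.$$
The characteristic function $\varphi$ of $f(S)$ vanishes outside $(-1/m,1/m)$. Thus $f(S)$ has an analytic density $g$, symmetric about $f(v_1)$.

Take a smooth $b\ge0$, not identically zero and supported in $(1,2)$, and put $\kappa(r)=\int b(\omega)\sin(\omega r)\,d\omega$. This is an odd Schwartz function whose Fourier transform $\hat\kappa$ vanishes on $[-1,1]$. Let $\tau$ be independent of $S$, with density $C\kappa(r)_+/|r|$, and set $Y=S/\tau$. The density of $f(Y)$ is $q(t)=C\int\kappa(r)_+\,g(tr)\,dr$. For $|t|\le m$,
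$$q(t)-q(-t)=C\int\kappa(r)g(tr)\,dr=\frac C{2\pi}\int_{-1/m}^{1/m}\varphi(\omega)\hat\kappa(t\omega)\,d\omega=0.$$
On the other hand,
$$E\operatorname{sgn}\tau=C\int_0^\infty\frac{\kappa(r)}r\,dr=\frac{C\pi}2\int b>0.$$
If $f(v_1)>0$, then also $E\operatorname{sgn}f(S)>0$, and so $\mathbb P(f(Y)>0)>1/2$.

Finally let $W=\sum_k2^{-k}\eta_kv_k$, with $\eta_k$ independent and uniform on $[-1,1]$. It is continuous and symmetric, and $|f(W)|\le m(f)$. Let $P=\beta P_W+(1-\beta)P_Y$. Each $P_f$ is symmetric on $[-m(f),m(f)]$ and gives that interval mass at least $\beta$. Hence $0$ is a $\beta$-symmetry point, while $P_f(0,\infty)>1/2$ whenever $f(v_1)>0$. ∎

### 6.3 Proof of Theorem 2

The first lemma compares two points while using only the window of one of them.

**Lemma 3.** *Let $N$ be as in Section 2, let $\lambda<\infty$ be a window at $0$, and let $s>0$. If $B^\beta(0,N)\le B^\beta(s,N)$, then*
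$$N(0,s)\le\max\{N(\lambda,\lambda+s),\ N(-\lambda,-\lambda+s)\}.$$

*Proof.* Let $F$ be the distribution function of $N$, and let $\lambda'$ be a window at $s$. The hypothesis says that $U(0)\le U(s)$ and $V(0)\ge V(s)$. Equivalently,
$$F(s)-F(0)\le F(s+\lambda')-F(\lambda),\qquad F(s)-F(0)\le F(s-\lambda')-F(-\lambda).$$
Use the first inequality if $\lambda'\le\lambda$, and the second otherwise. ∎

The second lemma is the variant of [10] mentioned in the Introduction. We include a proof because we need convergence jointly with $X$, and the limiting scale may be $0$ or $\infty$.

**Lemma 4.** *Let $X$ be continuous, and let $\mathcal F\subset\mathbb E'$ be an infinite-dimensional subspace. There are $w_n\in\mathcal F$ and a random triple $(X,\sigma,Z)$ with the following properties:*

1. *$X$ has law $P$, $\sigma\in[0,\infty]$, and $Z$ is standard normal and independent of $(X,\sigma)$;*
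2. *$\mathbb P(\sigma|Z|\le1)=\beta$;*
3. *$(X,w_n(X))\to(X,\sigma Z)$ in distribution on $\mathbb E\times[-\infty,\infty]$.*

*Proof.* Let $T_n:\mathbb E\to\mathbb R^n$ have linearly independent coordinates in $\mathcal F$, and put $\omega=T_nX/|T_nX|$. Following Tyler [14], we minimize $J(A)=E\log|A\omega|$ over matrices of determinant one.

By Lemma 2 there is $\delta\in(0,1)$ with $\mathbb P(|e\cdot\omega|<\delta)\le1/(2n)$ for every unit $e$. If $a\ge1$ is the norm of $A$, then $|A\omega|\ge a^{1-n}$, and $|A\omega|\ge a|e\cdot\omega|$ for a suitable $e$. Hence $J(A)\ge\log\delta+\frac12\log a$, and a minimizer $A_n$ exists.

Put $\Theta_n=A_nT_nX/|A_nT_nX|$. Differentiating $J(e^{tH}A_n)$ at $t=0$ gives $E[\Theta_n\cdot H\Theta_n]=0$ for every traceless $H$. Therefore
$$E\,\Theta_n\Theta_n^{\mathsf T}=I/n,\qquad E(\Theta_n\cdot\Theta_n')^2=1/n,$$
where $\Theta_n'$ is an independent copy. Multiply $A_n$ by a positive constant so that $\sigma_n=|A_nT_nX|$ satisfies $\mathbb P(\sigma_n|Z|\le1)=\beta$ for an independent standard normal $Z$.

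Let $G_n$ be standard Gaussian vectors in $\mathbb R^n$, independent of $X$. For a bounded continuous real function $h$ on $\mathbb E\times[0,\infty]$ and $t\in\mathbb R$, define
$$M_n(h,t)=E\big[h(X,\sigma_n)\big(e^{itG_n\cdot\Theta_n}-e^{-t^2/2}\big)\,\big|\,G_n\big].$$
Integrating first over $G_n$,
$$E|M_n(h,t)|^2\le\|h\|_\infty^2\,E\big|e^{-t^2(1-\Theta_n\cdot\Theta_n')}-e^{-t^2}\big|\le\|h\|_\infty^2\,t^2n^{-1/2}.$$
Fix a countable family of functions $h$ that determines finite signed measures. Along a subsequence, almost surely, $|G_n|^2/n\to1$ and $M_n(h,t)\to0$ for all these $h$ and all rational $t$. Fix such a realization of $(G_n)$.

Since $E(G_n\cdot\Theta_n)^2=|G_n|^2/n$, the triples $(X,\sigma_n,G_n\cdot\Theta_n)$ are tight. A subsequential limit $(X,\sigma,Z)$ satisfies
$$E[h(X,\sigma)e^{itZ}]=e^{-t^2/2}E\,h(X,\sigma)$$
for all $h$ in the family and, by continuity, all $t$. This gives property 1. Property 2 follows because $v\mapsto\mathbb P(v|Z|\le1)$ is continuous on $[0,\infty]$. Finally, take $w_n(x)=G_n\cdot A_nT_nx$. Property 3 follows because $(v,z)\mapsto vz$ is continuous on $[0,\infty]\times(\mathbb R\setminus\{0\})$. ∎

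*Proof: Theorem 2.* By translation we may take $x=0$. Suppose that (3) fails, so that
$$B^\beta_f(0)\le B^\beta_f(y)\quad\text{whenever } f(y)>0.$$
Apply Lemma 4 to $\mathcal F=\{w:w(y)=0\}$. Take any $f_0$ with $f_0(y)=1$, and write $\xi=f_0(X)$. For $s,r>0$, let $N_{s,r}$ be the restriction to $\mathbb R$ of the law of $s\xi+r\sigma Z$. This measure is atomless, since $\xi$ has no atoms and $Z$ is an independent normal variable. Its mass is $\mathbb P(\sigma<\infty)\ge\beta$.

The functional $sf_0+rw_n$ takes the value $s$ at $y$, and its law under $P$ converges vaguely to $N_{s,r}$. By Lemma 1,
$$B^\beta(0,N_{s,r})\le B^\beta(s,N_{s,r})\qquad(s,r>0).\tag{5}$$
Let $\mathcal A$ be the event $\{0<\sigma<\infty\}$.

**Case 1: $\mathbb P(\mathcal A)=0$.** Then $\mathbb P(\sigma=0)=\beta$, so $N_{1,1}$ has mass $\beta$ and $\infty$ is a window at every point. Inequality (5) reads $N_{1,1}(0,\infty)\le N_{1,1}(1,\infty)$. Hence
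$$\mathbb P\big(\sigma=0,\ 0<f_0(X)<1\big)=0\quad\text{for every } f_0\text{ with } f_0(y)=1.$$
By the Hahn–Banach theorem, these open slabs cover $\mathbb E\setminus\mathbb Ry$. By separability, countably many of them do. Thus $\mathbb P(X\in\mathbb Ry)\ge\beta$, which contradicts the continuity of $X$.

**Case 2: $\mathbb P(\mathcal A)>0$.** Fix $f_0$. The function $(s,r)\mapsto\mathbb P(|s\xi+r\sigma Z|<1)$ is continuous on $[0,\infty)\times(0,\infty)$. At $s=0$ it is strictly decreasing in $r$, and equals $\beta$ at $r=1$. So for all small $s$ we can choose $r_s$, with $r_s\to1$ as $s\to0$, such that $N_s=N_{s,r_s}$ has window $1$ at the origin. By (5) and Lemma 3,
$$N_s(0,s)\le\max_\pm N_s(\pm1,\pm1+s).\tag{6}$$
We show that (6) fails for some small $s$. The choice of $s$ matters because $\xi$ may have arbitrarily heavy tails.

For $v\in[0,\infty]$ put $k_s(b,v)=s^{-1}\mathbb P(b<vZ<b+s)$. Then
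$$s^{-1}N_s(a,a+s)=E\,k_s(a-s\xi,\,r_s\sigma).$$
Uniformly in $v$,
$$k_s(b,v)\le\frac2{\max(s,|b|)}.\tag{7}$$
For $|b|\le2s$ this follows from $k_s\le1/s$. For $|b|>2s$, every point $z$ of the interval satisfies $|z|\ge|b|/2$, and $v^{-1}\phi(z/v)\le1/|z|$ when $0<v<\infty$. For $v=0$ or $\infty$, the probability is then zero.

At the centre, Fatou's lemma gives
$$\liminf_{s\to0}s^{-1}N_s(0,s)\ge E[\sigma^{-1}\phi(0);\mathcal A].\tag{8}$$

At the edges, consider the event $C_s=\{1/2<s|\xi|<3/2\}$. Off $C_s$, (7) bounds $k_s(\pm1-s\xi,r_s\sigma)$ by $4$. Also $\mathbf 1_{C_s}\to0$ pointwise. By dominated convergence,
$$E[k_s(\pm1-s\xi,r_s\sigma);C_s^c]\longrightarrow I:=E[\sigma^{-1}\phi(1/\sigma);\mathcal A]<\infty.$$
By (7), the contribution of $C_s$ is at most $2R(s)$ for either sign, where
$$R(s)=E\,\frac{\mathbf 1_{C_s}}{\max\big(s,\,\big|1-s|\xi|\big|\big)}.$$

We claim that $\liminf_{s\to0}R(s)=0$. Fix a value $T=|\xi|$, and integrate the expression under the expectation against $ds/(s\log(1/s))$ on $(0,1/100)$. The result is zero if $T\le50$. If $T>50$, the substitution $t=sT$ bounds it by
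$$\frac2{\log(2T/3)}\int_{1/2}^{3/2}\frac{dt}{\max(1/(2T),|1-t|)}=\frac{4(1+\log T)}{\log(2T/3)}\le6.$$
Therefore
$$\int_0^{1/100}R(s)\,\frac{ds}{s\log(1/s)}\le6.$$
The weight is not integrable at $0$, and the claim follows.

Along a sequence $s\to0$ with $R(s)\to0$, the right side of (6) divided by $s$ tends to $I$. But $\phi(1/\sigma)<\phi(0)$ on $\mathcal A$, so $I$ is strictly smaller than the right side of (8). This contradicts (6) and proves (3). The last assertion of the theorem follows from (2). ∎

### 6.4 Proofs of Theorems 3 and 4

We first construct a density whose projections are all higher at the edge of the projected cube $[-1,1]^d$ than at its centre.

**Lemma 5.** *For every $d$ there is an even finite mixture $\nu$ of Gaussian densities on $\mathbb R^d$ such that $\nu_u(\|u\|_1)>\nu_u(0)$ for all $u\ne0$.*

*Proof.* By homogeneity it suffices to consider $u\in L=\{\|u\|_1=1\}$. Let $\nu^{z,\eta}$ be the equal mixture of $N(z,\eta^2I)$ and $N(-z,\eta^2I)$, and put
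$$\Delta_{z,\eta}(u)=\nu_u^{z,\eta}(1)-\nu^{z,\eta}_u(0).$$
Suppose that no convex combination of these functions is positive on all of $L$. Separate their convex hull from the open cone of positive functions in $C(L)$. This gives a probability measure $\rho$ on $L$ with $\int\Delta_{z,\eta}\,d\rho\le0$ for all $z$ and $\eta$. As $\eta\to0$,
$$\eta\,\Delta_{z,\eta}(u)\to\frac{\phi(0)}{|u|}\Big(\tfrac12\mathbf 1_{\{|u\cdot z|=1\}}-\mathbf 1_{\{u\cdot z=0\}}\Big)$$
boundedly. So $\rho\{u\cdot z=1\}>0$ implies $\rho\{u\cdot z=0\}>0$.

Let $H$ be a linear subspace of least dimension with $\rho(H)>0$. Since $L$ has finitely many facets, there is $v\in\{-1,1\}^d$ with $\rho(H\cap\{u\cdot v=1\})>0$. Take $z=v+\zeta$, where $\zeta$ is standard Gaussian in $H^\perp$. Then $u\cdot z=u\cdot v$ on $H$, so $\rho\{u\cdot z=1\}>0$.

However, $H\cap v^\perp$ is $\rho$-null by the minimality of $H$. For each $u\notin H$, the event $u\cdot z=0$ has probability zero. By Fubini's theorem, $\rho\{u\cdot z=0\}=0$ almost surely, a contradiction. ∎

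*Proof: Theorem 3.* Here $u$ is a Euclidean unit vector. We add to $\nu$ a very diffuse component, which makes the window close to $\|u\|_1$. For (b), a second component cancels the excess in Lemma 5 to leading order, and a small correction makes the cancellation exact.

**Step 1: fixing the window.** Let $\gamma$ be the probability density with characteristic function $\prod_i\exp\big(\eta-\sqrt{\eta^2+\omega_i^2}\big)$, a product of normal inverse Gaussian densities. It is even and of Schwartz class. Its characteristic function lies between $e^{-\|\omega\|_1}$ and $e^{d\eta}e^{-\|\omega\|_1}$. By Fourier inversion, the smooth function $\ell(u)=1/(\pi\gamma_u(0))$ satisfies
$$e^{-d\eta}\|u\|_1\le\ell(u)\le\|u\|_1.$$
Take $\nu$ from Lemma 5, and fix $\eta>0$ so small that $\ell>3/4$ and
$$a(u):=\nu_u(\ell(u))-\nu_u(0)>0\quad\text{for all unit } u.$$
Add to $\nu$ a small positive multiple of $(1+|x|^2)^{-(d+2)/2}$, keeping $a>0$.

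Let $\mu\ge0$ be an even, smooth, compactly supported function, to be chosen. Let $m^\varepsilon$ be the sum of $\nu$, of $\varepsilon^{-3}$ times the image of $\mu$ under $x\mapsto x/\varepsilon$, and of $\varepsilon^{-5}$ times the image of $\gamma$ under $x\mapsto x/\varepsilon^2$. Its projections are
$$m^\varepsilon_u(t)=\nu_u(t)+\varepsilon^{-2}\mu_u(\varepsilon t)+\varepsilon^{-3}\gamma_u(\varepsilon^2t).$$
We use windows of $m^\varepsilon$-mass $2/(\pi\varepsilon^3)$. After normalization, this is a locality level that is continuous in $\varepsilon$ and asymptotic to $2\varepsilon^2/\pi$. So every sufficiently small $\beta$ is obtained.

The function $\varepsilon^3m_u^\varepsilon(t)$ is smooth in $(u,t,\varepsilon)$, and equals $\gamma_u(0)$ at $\varepsilon=0$. By the implicit function theorem, the window $\lambda(u,t,\varepsilon)$ is smooth for $(t,\varepsilon)$ near $(0,0)$, with $\lambda(u,t,0)=\ell(u)$. Put
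$$D(u,t,\varepsilon)=\int_t^{t+\lambda}m_u^\varepsilon-\int_{t-\lambda}^tm_u^\varepsilon .$$
Subtracting the constant $\varepsilon^{-2}\mu_u(0)+\varepsilon^{-3}\gamma_u(0)$ from $m_u^\varepsilon$ does not change $D$. Because $\mu_u$ and $\gamma_u$ are even, what remains extends smoothly to $\varepsilon=0$, with value $\nu_u(t)+\frac12\mu_u''(0)t^2$. So $D$ is smooth up to $\varepsilon=0$. It is odd in $t$ and even in $u$. Hence $D=t\,e(u,t,\varepsilon)$, where $e$ is smooth, even in each of $u$ and $t$, and
$$e(u,0,0)=2a(u)+\mu_u''(0)\,\ell(u)^2.\tag{9}$$
With $\mu=0$, (9) is positive on the sphere. Thus $D$ has the sign of $t$ for small $t$ and $\varepsilon$, uniformly in $u$. This proves (a).

**Step 2: the choice of $\mu$ for $d=4$.** Put $b=2a/\ell^2$, a smooth, even, positive function on $S^3$. Let $\bar b(\omega)>0$ be its average over $S^3\cap\omega^\perp$. Take a smooth $k\ge0$ supported in $[1,2]$ with $\int k=1/(4\pi)$, and set
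$$\mu(x)=k(|x|)\,\bar b(x/|x|).$$
By Radon's formula with $H=\omega^\perp$, the average of $\mu_u''(0)$ over $S^3\cap\omega^\perp$ is
$$-2\pi\int_{\mathbb R}\mu(r\omega)\,dr=-\bar b(\omega).$$
By Funk's theorem, $\mu_u''(0)=-b(u)$. So (9) vanishes identically.

**Step 3: the exact correction.** Let $y=(\varepsilon,0,0,0)$ and $r_\varepsilon(u)=e(u,u\cdot y,\varepsilon)$. This function is even, and Step 2 gives $\|r_\varepsilon\|_{C^6(S^3)}=O(\varepsilon)$.

Fix an odd $\Psi\in C_c^\infty(-1/4,1/4)$ that equals $t/2$ near $0$ and has vanishing moments up to order six. The moments can be adjusted by changing $\Psi$ away from $0$. Define $\chi$ on $\mathbb R^4$ by its Fourier transform,
$$\hat\chi(\omega)=r_\varepsilon(\omega/|\omega|)\,\widehat{\Psi'}(|\omega|).$$
The function $\widehat{\Psi'}$ is real, even and of Schwartz class, and it vanishes to order at least eight at $0$. So $\hat\chi\in C^6$, and its derivatives up to order six have $L^1$ norm $O(\varepsilon)$. It follows that $\chi$ is real, even and smooth, with
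$$\int\chi=0,\qquad|\chi(x)|\le C\varepsilon(1+|x|^2)^{-3}.$$
By the term added to $\nu$ in Step 1, $m^\varepsilon+\chi>0$ for small $\varepsilon$.

Restricting $\hat\chi$ to the line $\mathbb Ru$ shows that $\chi_u=r_\varepsilon(u)\Psi'$. At $t=u\cdot y$, for small $\varepsilon$, we have $\Psi(t)=t/2$ and $\Psi(t\pm\lambda)=0$. Adding $\chi$ therefore changes the mass of $(t,t+\lambda)$ by $-t\,r_\varepsilon(u)/2$, and that of $(t-\lambda,t)$ by $+t\,r_\varepsilon(u)/2$. The window is unchanged, and $D$ becomes $D-t\,r_\varepsilon(u)=0$.

For the normalization of $m^\varepsilon+\chi$, the point $y$ thus has zero imbalance in every direction. The density is even, so the same holds at $-y$ and at $0$. This proves (b). ∎

*Proof: Theorem 4.* We may assume that $K$ is convex and $x\ne y$. Let $p$ be the density, and let $F_u$ be the distribution function of $p_u$. The function $p_u(t)$ is bounded, positive and smooth in $(u,t)$.

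The equation $F_u(t+\lambda)-F_u(t-\lambda)=\beta$ defines $\lambda$ as a smooth function of $(u,t,\beta)$ for $-1<\beta<1$, with $\lambda=\beta/(2p_u(t))+O(\beta^2)$. Hence
$$U-V=F_u(t+\lambda)+F_u(t-\lambda)-2F_u(t)=\frac{p_u'(t)}{4p_u(t)^2}\beta^2+O(\beta^3).$$
By Taylor's theorem, the function
$$h_\beta(u,t)=4p_u(t)^2\,B^\beta(t,P_u)/\beta$$
extends smoothly to $\beta=0$, with $h_0(u,t)=p_u'(t)$.

Averaging Radon's formula over all three-dimensional subspaces gives $\int p_u''(u\cdot z)\,du<0$ for every $z$. By compactness there are $a,M,\beta_0>0$ such that, for $z\in K$ and $\beta\le\beta_0$,
$$\int\partial_th_\beta(u,u\cdot z)\,du\le-a,\qquad|\partial_th_\beta(u,u\cdot z)|\le M.$$
Put $\Delta(u)=h_\beta(u,u\cdot y)-h_\beta(u,u\cdot x)$. Integration along the segment from $x$ to $y$ shows that $\Delta(u)/(u\cdot(y-x))$ is bounded in absolute value by $M$ and has average at most $-a$.

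Choose $\eta>0$ so that $\{|u_1|<\eta\}$ has spherical measure at most $a/(2M)$. Splitting the sphere according to whether $|u\cdot(y-x)|<\eta|y-x|$, we obtain
$$a\le\frac a2+\frac1{\eta|y-x|}\int|\Delta(u)|\,du.$$
Since $p_u(t)$ is bounded, there is $c_1>0$, independent of $x$, $y$ and $\beta$, such that
$$\int|B_u^\beta(x)|\,du+\int|B_u^\beta(y)|\,du\ge c_1\beta|x-y|.$$
The Cauchy–Schwarz inequality and (1) give the theorem with $c=c_1^2/4$. ∎
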